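# A Short Proof of Sure Screening for the Mutually-Exciting Multivariate Hawkes Process

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the theorem of Chen, Witten and Shojaie (2017) that thresholding the estimated cross-covariances of a mutually-exciting Hawkes process yields a small superset of its edge set. We give a short, self-contained proof. Its main step bounds the cumulants of a sum over pairs of events by integrating along a spanning tree. The proof needs no blocking, coupling, extinction times or smoothness of the cross-covariances, and its constants do not depend on the dimension $p$. It also removes one assumption and lowers the bound on the failure probability to $c_3p^2\exp(-c_4T^{1/3})$, where $T$ is the observation time.

**MSC 2010 subject classifications:** Primary 60G55; secondary 62M10, 60E15.

**Keywords and phrases:** Hawkes process, sure screening, cumulants, cluster representation.

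## 1. Introduction

### 1.1. Overview of the Model

The linear process of Hawkes (1971) describes events of $p$ types that can trigger one another. It is a simple point process $(N_1,\dots,N_p)$ with conditional intensities

$$\lambda_j(t)=\mu_j+\sum_{k=1}^p\int_{(-\infty,t)}\omega_{j,k}(t-t')\,\mathrm dN_k(t'),\tag{1}$$

where the $\mu_j\ge0$ are *background intensities* and the $\omega_{j,k}$ are *transfer functions*. We observe its stationary version on $[0,T]$. That version exists under the following condition (Brémaud and Massoulié, 1996).

**Assumption 1** *The matrix $\Omega$ with entries $\Omega_{j,k}=\int|\omega_{j,k}|$ has spectral norm at most $\gamma_\Omega$, for a constant $\gamma_\Omega<1$.*

The edge set of the process and its maximum in-degree are

$$\mathcal E\equiv\{(j,k):\omega_{j,k}\neq0\},\qquad s\equiv\max_j\operatorname{card}\{k:(j,k)\in\mathcal E\}.$$

Chen, Witten and Shojaie (2017) showed that a pairwise screening rule finds a small superset of $\mathcal E$, even when $p$ is far larger than $T$. In this paper, we give a simpler proof of their theorem.

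### 1.2. Existing Theory for Second-Order Statistics

The difficult part of the theorem is the concentration of a sum over pairs of events. The original proof follows Reynaud-Bouret and Roy (2006) and Hansen, Reynaud-Bouret and Rivoirard (2015). It cuts time into blocks, couples the blocks with independent processes, bounds extinction times, truncates the local counts, corrects for the truncation, and applies a Bernstein argument. It then needs a Lipschitz bound on the cross-covariances and a grid of lags.

We know of no other proof of the theorem. Later concentration inequalities for such sums also use couplings, and they impose a row-sum condition that Assumption 1 does not imply (Chen et al., 2019; Baars, Laeven and Mandjes, 2026).

We use cumulants instead, and the tools are classical. The expansion over connected partitions goes back to Leonov and Shiryaev (1959); see Schulte and Thäle (2023) for Poisson $U$-statistics. Spanning trees are a standard way to bound such expansions (see e.g., Féray, Méliot and Nikeghbali, 2016), and the preprint arXiv:2612.13792 uses them for kernel pair counts of Neyman–Scott processes. For the passage from cumulants to moments and tails, see Saulis and Statulevičius (1991) and Eichelsbacher and Knichel (2019).

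Several works are closer to our setting. Heinrich and Klein (2014) used cumulant measures to prove asymptotic normality of kernel estimators of product densities. Jovanović, Hertz and Rotter (2015) expressed the cumulants of a Hawkes process through its clusters. Tang et al. (2026) bounded these cumulants, with a constant that depends on the dimension, and deduced central limit theorems for quadratic statistics. Leblanc (2025) obtained type-specific exponential moments from the branching recursion that we also use, with explicit bounds in terms of $\ell_\infty$ operator norms.

Our contribution is to assemble these tools into a short proof whose constants are free of $p$ under the original assumptions. We also observe that screening does not require any bound on the smoothing bias of the cross-covariances.

### 1.3. Organization of Paper

Section 2 recalls the procedure and states the theorem. Section 3 deduces the theorem from three lemmas, which are proved in the Appendix. Section 4 contains a brief discussion.

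## 2. The Edge Screening Procedure

### 2.1. Approach

Let $\Lambda_j\equiv\mathbb EN_j([0,1])$ be the *mean intensity* of $N_j$. The *cross-covariance* $V_{j,k}$ is determined by

$$\mathbb E\iint_{t\ne t'}f(t,t')\,\mathrm dN_j(t)\,\mathrm dN_k(t')=\iint f(t,t')\{\Lambda_j\Lambda_k+V_{j,k}(t-t')\}\,\mathrm dt\,\mathrm dt'\tag{2}$$

for all Borel $f\ge0$. Let $K$ be a kernel supported in $[-1,1]$, with $0\le K\le1$ and $\int K=1$. Given a bandwidth $h$, put $\widehat\Lambda_j\equiv N_j([0,T])/T$ and

$$Q_{j,k}(\Delta)\equiv\iint_{[0,T]^2\setminus\{t=t'\}}K\Big(\frac{t'-t+\Delta}{h}\Big)\mathrm dN_j(t)\,\mathrm dN_k(t'),\qquad\widehat V_{j,k}\equiv\frac{Q_{j,k}}{Th}-\widehat\Lambda_j\widehat\Lambda_k.\tag{3}$$

Removing the diagonal matters only when $j=k$. For a range $B$ and a threshold $\zeta$, the procedure returns

$$\widehat{\mathcal E}(\zeta)\equiv\{(j,k):\|\widehat V_{j,k}\|_{2,[-B,B]}>\zeta\},\tag{4}$$

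where $\|f\|_{2,J}^2\equiv\int_Jf^2$.

### 2.2. Theoretical Results

The dimension and the process may change with $T$, while the constants in the assumptions stay fixed.

**Assumption 2** *For positive constants $\Lambda_{\min}$ and $\Lambda_{\max}$, every $\Lambda_j$ lies in $[\Lambda_{\min},\Lambda_{\max}]$.*

**Assumption 3** *For positive constants $\beta_{\min}$, $b$, $C$ and $\theta_0$:*

*(a) every $\omega_{j,k}$ is non-negative;*

*(b) $\|\omega_{j,k}\|_{2,\mathbb R}\ge\beta_{\min}$ whenever $(j,k)\in\mathcal E$;*

*(c) every $\omega_{j,k}$ vanishes outside $(0,b]$, is bounded by $C$, and is $\theta_0$-Lipschitz on $\mathbb R$.*

These are the assumptions of Chen, Witten and Shojaie (2017), without their uniform bound on $|V_{j,k}|$. As in their Lemma 1, we fix $B\ge b$. We take $s\ge1$, so that the bandwidth below is defined.

**Theorem 1** *Let Assumptions 1–3 hold. Fix any $c_1,c_2>0$, and set $h=c_1s^{-1/2}T^{-1/6}$ and $\zeta=2c_2s^{1/2}T^{-1/6}$. There are $c_3,c_4>0$, depending only on $c_1$, $c_2$, $B$ and the constants in the assumptions, such that with probability at least $1-c_3p^2\exp(-c_4T^{1/3})$,*

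*(a) $\mathcal E\subset\widehat{\mathcal E}(\zeta)$;*

*(b) $\operatorname{card}\big(\widehat{\mathcal E}(\zeta)\big)=\mathcal O\big(\operatorname{card}(\mathcal E)\,s^{-1}T^{1/3}\gamma_\Omega(1-\gamma_\Omega)^{-2}\Lambda_{\max}^2\big)$.*

The original theorem has the same conclusions, with failure probability $c_3T^{7/6}s^{1/2}p^2\exp(-c_4T^{1/6})$. Our bound is no larger for any $T\ge1$, so Theorem 1 contains that result. It also allows $\log p=o(T^{1/3})$ in place of $\log p=o(T^{1/6})$.

**Remark 1** *Section 3.3 proves (b) with implied constant $4C\{c_2(1-\gamma_\Omega)\}^{-2}$, which is at most $C$ once $c_2\ge2/(1-\gamma_\Omega)$. This suffices for the original statement, which asks only for some $c_2$. Section A.4 shows that the constant $C/c_2^2$ displayed in the original proof is also valid, for every $c_2$.*

## 3. Proofs of Theoretical Results

Section 3.1 recalls the two facts about point processes that we use. Section 3.2 states the lemmas, and Section 3.3 proves Theorem 1.

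### 3.1. The Cluster Representation

The first fact is the representation of Hawkes and Oakes (1974); see Example 8.3(c) in Daley and Vere-Jones (2003) for several types. Under Assumptions 1 and 3(a), the stationary process can be built as follows. Immigrants of type $l$ arrive on $\mathbb R$ as independent Poisson processes of rates $\mu_l$. Each event of type $l$ at time $u$ independently has children of each type $i$, at the points of a Poisson process with intensity $\omega_{i,l}(\cdot-u)$.

An immigrant and its descendants form an almost surely finite *cluster* $\xi=(\xi_1,\dots,\xi_p)$. Here $\xi_i$ is the counting measure of the events of type $i$, with time measured from the immigrant's arrival. Let $P_l$ be the law of $\xi$ for an immigrant of type $l$, and let $\nu\equiv\sum_l\mu_lP_l$. The pairs $(u,\xi)$ of arrival times and clusters then form a Poisson process with intensity $\mathrm du\,\nu(\mathrm d\xi)$.

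The second fact is the Mecke formula (Last and Penrose, 2017, Theorem 4.4). For a Poisson process with $\sigma$-finite intensity $\rho$ and a measurable $F\ge0$, the sum of $F$ over ordered $q$-tuples of distinct points has mean $\int F\,\mathrm d\rho^{\otimes q}$.

### 3.2. Technical Lemmas

The first lemma says that the cross-covariances are large on edges and small in total.

**Lemma 1** *Under Assumptions 1–3, $V_{j,k}\ge\Lambda_{\min}\omega_{j,k}\ge0$ on $\mathbb R$, and*

$$\sum_{j,k}\|V_{j,k}\|_{2,\mathbb R}^2\le4C\gamma_\Omega(1-\gamma_\Omega)^{-4}\Lambda_{\max}^2\operatorname{card}(\mathcal E).$$

The second controls the number of events of two given types in a cluster. Its bound does not involve $p$, although the total mass of $\nu$ may be of order $p$.

**Lemma 2** *Under Assumptions 1, 2 and 3(a), fix $j,k$, and let $W\equiv\xi_j(\mathbb R)+\xi_k(\mathbb R)$ and $\theta\equiv(1-\gamma_\Omega)^3/2$. Then*

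$$\int(e^{\theta W}-1)\,\mathrm d\nu\le2\Lambda_{\max}.$$

The third, which rests on Lemma 2, supplies all the concentration that we need.

**Lemma 3** *Under Assumptions 1, 2 and 3(a), let $X$ be either $N_j([0,T])$ or*

$$\iint_{[0,T]^2}g(t-t')\,\mathrm dN_j(t)\,\mathrm dN_k(t'),$$

*where $g:\mathbb R\to[0,1]$ is Borel and $\int g\le1$. There is a constant $L$, depending only on $\gamma_\Omega$ and $\Lambda_{\max}$, such that for every even $m$ with $2\le m\le T^{1/3}$,*

$$\mathbb E(X-\mathbb EX)^m\le\big(L\sqrt{mT}\big)^m.$$

### 3.3. Proof of Theorem 1

**Proof.** Write $\|\cdot\|$ for $\|\cdot\|_{2,[-B,B]}$. We may assume that $T$ exceeds any given constant, because enlarging $c_3$ makes the claim vacuous for smaller $T$.

On an edge, $\beta_{\min}^2\le\int\omega_{j,k}^2\le C\Omega_{j,k}$. Each row of $\Omega$ has Euclidean norm below 1, so $s\le C^2/\beta_{\min}^4$. Thus $h$ and $\zeta$ are both of order $T^{-1/6}$, and we may assume $h\le1$.

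Let $K_h(u)\equiv K(u/h)/h$ and $\tau(u)\equiv(1-|u|/T)_+$. We compare $\widehat V_{j,k}$ with

$$U_{j,k}\equiv K_h*(\tau V_{j,k}).$$

By (2), $\mathbb EQ_{j,k}/(Th)=U_{j,k}+\Lambda_j\Lambda_k\,K_h*\tau$. Hence

$$\widehat V_{j,k}-U_{j,k}=\frac{Q_{j,k}-\mathbb EQ_{j,k}}{Th}+\big(\Lambda_j\Lambda_k-\widehat\Lambda_j\widehat\Lambda_k\big)+\Lambda_j\Lambda_k(K_h*\tau-1).\tag{5}$$

Put $\epsilon\equiv\min\{1,\,c_1c_2/(2eL\sqrt{2B})\}$, and let $m$ be the largest even integer not exceeding $\epsilon^2T^{1/3}$. Lemma 3 applies to $Q_{j,k}(\Delta)$, with $g(u)=K((\Delta-u)/h)\mathbb 1_{[u\ne0]}$. By Jensen's inequality,

$$\mathbb E\left(\frac{\|Q_{j,k}-\mathbb EQ_{j,k}\|}{\sqrt{2B}}\right)^m\le\frac1{2B}\int_{-B}^B\mathbb E\{Q_{j,k}(\Delta)-\mathbb EQ_{j,k}(\Delta)\}^m\,\mathrm d\Delta\le\big(L\sqrt{mT}\big)^m.$$

Lemma 3 also applies to $T\widehat\Lambda_j$. By Markov's inequality and a union bound, the event

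$$\mathcal M\equiv\Big\{\|Q_{j,k}-\mathbb EQ_{j,k}\|\le eL\sqrt{2BmT}\ \text{ and }\ |\widehat\Lambda_j-\Lambda_j|\le eL\sqrt{m/T}\ \text{ for all }j,k\Big\}$$

fails with probability at most $2p^2e^{-m}\le2e^2p^2\exp(-\epsilon^2T^{1/3})$.

Suppose that $\mathcal M$ holds. The first term of (5) has norm at most $eL\sqrt{2B}\,\epsilon T^{-1/3}/h\le\zeta/4$. The second is $\mathcal O(T^{-1/3})$. On $[-B,B]$, the third is at most $\Lambda_{\max}^2(B+1)/T$ in absolute value. So for large $T$,

$$\|\widehat V_{j,k}-U_{j,k}\|\le\zeta/2\qquad\text{for all }j,k.\tag{6}$$

We first prove (b). If $(j,k)\in\widehat{\mathcal E}(\zeta)$, then Young's inequality and (6) give $\|V_{j,k}\|_{2,\mathbb R}\ge\|U_{j,k}\|>\zeta/2$. Therefore, by Lemma 1,

$$\operatorname{card}\big(\widehat{\mathcal E}(\zeta)\big)\le\frac4{\zeta^2}\sum_{j,k}\|V_{j,k}\|_{2,\mathbb R}^2\le\frac{4C}{c_2^2(1-\gamma_\Omega)^2}\cdot\operatorname{card}(\mathcal E)\,s^{-1}T^{1/3}\gamma_\Omega(1-\gamma_\Omega)^{-2}\Lambda_{\max}^2.$$

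We now prove (a). Let $(j,k)\in\mathcal E$ and $T\ge2b$. Then $\tau\ge1/2$ on $[0,b]$, so Lemma 1 gives $U_{j,k}\ge\frac12\Lambda_{\min}K_h*\omega_{j,k}\ge0$. Assumption 3(c) gives $|K_h*\omega_{j,k}-\omega_{j,k}|\le\theta_0h$. Since $B\ge b$, for large $T$ we obtain

$$\|U_{j,k}\|\ge\tfrac12\Lambda_{\min}\big(\beta_{\min}-\theta_0h\sqrt{2B}\big)>3\zeta/2.$$

By (6), $\|\widehat V_{j,k}\|>\zeta$, so $(j,k)\in\widehat{\mathcal E}(\zeta)$. □

## 4. Discussion

Two observations shorten the proof. First, clusters arrive uniformly in time. Integrating over the arrival time of a cluster removes all information about its shape and leaves only its event counts. The duration of a cluster, which a blocking argument must control, therefore never enters. In particular, Lemma 3 needs no condition on the support or smoothness of the transfer functions.

Second, screening uses only a lower bound on edges and an upper bound on a sum of squared norms. Both bounds survive convolution with $K_h$, so there is no need to show that $\widehat V_{j,k}$ is close to $V_{j,k}$ itself.

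The argument relies on the cluster representation. Unlike the coupling method of Chen et al. (2019), it does not cover inhibition or non-linear link functions.

## Appendix A: Technical Proofs

Inequalities between vectors or matrices, and functions of vectors, are taken entrywise. We write $\|\cdot\|_F$ for the Frobenius norm.

### A.1. Proof of Lemma 1

We begin by deriving the classical covariance formula (Hawkes, 1971; Jovanović, Hertz and Rotter, 2015).

**Proof.** Let $\Psi\equiv\sum_{n\ge1}\omega^{*n}$ be the sum of the matrix convolution powers of $\omega=(\omega_{j,k})$. The type-$j$ descendants of a type-$l$ event at time $u$ have mean density $\Psi_{j,l}(\cdot-u)$.

By the Mecke formula, pairs of events from different clusters contribute the term $\Lambda_j\Lambda_k$ to (2). For two distinct events in one cluster, either one is an ancestor of the other, or they lie in the subtrees of two different children of their last common ancestor. The children of an event, marked by their subtrees, form a Poisson process. So in the latter case the Mecke formula gives a product of two descendant densities. Ancestors of type $l$ occur at rate $\Lambda_l$, and hence

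$$V_{j,k}(\Delta)=\Lambda_k\Psi_{j,k}(\Delta)+\Lambda_j\Psi_{k,j}(-\Delta)+\sum_l\Lambda_l\int\Psi_{j,l}(\Delta+u)\Psi_{k,l}(u)\,\mathrm du.\tag{7}$$

Every term is non-negative and $\Psi\ge\omega$, which proves the first claim.

Let $\bar V$, $\bar\Psi$ and $\bar\omega$ be the matrices of $L_2(\mathbb R)$ norms of the entries of $V$, $\Psi$ and $\omega$. Let $R\equiv\sum_{n\ge0}\Omega^n$. Then $\int\Psi=R-I$, and $R$ has spectral norm at most $(1-\gamma_\Omega)^{-1}$. Young's inequality $\|f*g\|_2\le\|f\|_1\|g\|_2$ gives $\bar\Psi\le R\bar\omega$. Applied to (7), it also gives

$$\bar V\le\Lambda_{\max}\big\{\bar\Psi+\bar\Psi^{\mathrm T}+\bar\Psi(R-I)^{\mathrm T}\big\}\le\Lambda_{\max}S,\qquad S\equiv R\bar\omega R^{\mathrm T}+\bar\omega^{\mathrm T}R^{\mathrm T}.\tag{8}$$

Thus $\|\bar V\|_F\le2\Lambda_{\max}(1-\gamma_\Omega)^{-2}\|\bar\omega\|_F$. The second claim follows because $\|\bar\omega\|_F^2\le C\sum_{j,k}\Omega_{j,k}\le C\gamma_\Omega\operatorname{card}(\mathcal E)$. □

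### A.2. Proof of Lemma 2

**Proof.** Put $\delta\equiv1-\gamma_\Omega$, so that $2\theta=\delta^3$. Let $v$ be the sum of the $j$th and $k$th coordinate vectors. Let $W_n$ be the contribution of generations $0,\dots,n-1$ to $W$, and set $x^{(n)}_l\equiv\log\int e^{\theta W_n}\,\mathrm dP_l\ge0$.

A type-$l$ event has independent Poisson numbers of children of each type $i$, with means $\Omega_{i,l}$. Conditioning on these numbers gives

$$x^{(0)}=0,\qquad x^{(n+1)}=\theta v+\Omega^{\mathrm T}\big(e^{x^{(n)}}-1\big).$$

If $x\ge0$ and $\|x\|_2\le\delta$, then $0\le e^x-1\le x+x^2\le(1+\delta)x$. So $\|x^{(n)}\|_2\le\delta$ implies

$$\|x^{(n+1)}\|_2\le2\theta+(1-\delta)(1+\delta)\delta=\delta.$$

By induction and monotone convergence, $x^{(n)}$ increases to a limit $x$ with $\|x\|_2\le\delta$. The vector $y\equiv e^x-1$ satisfies $y_l=\int(e^{\theta W}-1)\,\mathrm dP_l$ and $x=\theta v+\Omega^{\mathrm T}y$.

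Taking expectations in (1) gives $\mu=(I-\Omega)\Lambda$. Since $0\le y-x\le x^2$, we conclude that

$$\int(e^{\theta W}-1)\,\mathrm d\nu=\mu^{\mathrm T}y=\Lambda^{\mathrm T}(y-\Omega^{\mathrm T}y)=\Lambda^{\mathrm T}(y-x+\theta v)\le\Lambda_{\max}(\delta^2+\delta^3)\le2\Lambda_{\max}.\qquad\square$$

### A.3. Proof of Lemma 3

Let $\Pi_r$ be the set of partitions of $\{1,\dots,r\}$. The cumulants $\kappa_n$ of $X$ are the unique numbers such that

$$\mathbb EX^n=\sum_{\pi\in\Pi_n}\prod_{A\in\pi}\kappa_{|A|}\qquad\text{for all }n\ge1.\tag{9}$$

Centering $X$ replaces $\kappa_1$ by zero and leaves the other cumulants unchanged. We will twice use the following inequality, valid for $a_1,\dots,a_r\ge0$ and $z>0$:

$$\sum_{\pi\in\Pi_r}\prod_{A\in\pi}a_{|A|}\le\frac{r!}{z^r}\exp\Big(\sum_{q=1}^r\frac{a_qz^q}{q!}\Big).\tag{10}$$

It holds because the left side is the coefficient of $z^r/r!$ in the exponential, all of whose coefficients are non-negative.

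**Proof.** Let $w_q\equiv\int W^q\,\mathrm d\nu$. Lemma 2 says that $\sum_{q\ge1}w_q\theta^q/q!\le2\Lambda_{\max}$.

*Step 1: a moment formula.* Fix types $l_1,\dots,l_r\in\{j,k\}$. For non-empty $A\subset\{1,\dots,r\}$, define a measure $M_A$ on $\mathbb R^A$ by

$$\int F\,\mathrm dM_A\equiv\iiint F\big((u+t_i)_{i\in A}\big)\prod_{i\in A}\xi_{l_i}(\mathrm dt_i)\,\mathrm du\,\nu(\mathrm d\xi).$$

Sort the $r$-tuples of events, with repetitions allowed, according to which entries share a cluster. The Mecke formula then gives, for Borel $f\ge0$,

$$\mathbb E\int f\,\mathrm dN_{l_1}\cdots\mathrm dN_{l_r}=\sum_{\pi\in\Pi_r}I(\pi),\qquad I(\pi)\equiv\int f\prod_{A\in\pi}\mathrm dM_A.\tag{11}$$

We need only one property of $M_A$. For $a\in A$ and Borel $\phi\ge0$, integrating over $u$ first yields

$$\int\phi(t_a)\,\mathrm dM_A=\Big(\int_{\mathbb R}\phi\Big)\int\prod_{i\in A}\xi_{l_i}(\mathbb R)\,\nu(\mathrm d\xi)\le w_{|A|}\int_{\mathbb R}\phi.\tag{12}$$

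*Step 2: the cumulants.* We claim that, for all $n\ge1$,

$$0\le\kappa_n\le T(n!)^2D^n,\qquad D\equiv4e^{2\Lambda_{\max}}\theta^{-2}.\tag{13}$$

For $X=N_j([0,T])$, take all types equal to $j$ and let $f$ be the indicator of $[0,T]^n$. Comparing (11) with (9) gives $\kappa_n=M_{\{1,\dots,n\}}([0,T]^n)$. By (12), this is at most $Tw_n\le2\Lambda_{\max}Tn!\,\theta^{-n}$, and (13) follows.

Now let $X$ be the double integral. Then $\mathbb EX^n$ is given by (11) with $r=2n$, types $j,k,\dots,j,k$, and

$$f(t)=\mathbb 1_{[0,T]^{2n}}(t)\prod_{i=1}^ng(t_{2i-1}-t_{2i}).$$

View $\pi\in\Pi_{2n}$ as a multigraph. Its vertices are the blocks of $\pi$, and its $i$th edge joins the blocks containing $2i-1$ and $2i$. Loops are allowed.

Suppose that this graph is connected, and choose a rooted spanning tree. In $f$, keep the factors $g$ of the tree edges and the indicator of $[0,T]$ for one coordinate in the root block. Bound all other factors by 1.

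The coordinates of a non-root leaf $A$ now occur in just one factor, of the form $g(\pm(t_a-t_{a'}))$ with $a\in A$ and $a'\notin A$. By (12), its integral against $M_A$ is at most $w_{|A|}$, whatever the value of $t_{a'}$. Remove leaves in this way until only the root $A_0$ remains. By (12) again, the root contributes at most $Tw_{|A_0|}$. Thus

$$I(\pi)\le T\prod_{A\in\pi}w_{|A|}\qquad\text{for connected }\pi.\tag{14}$$

A general $\pi$ is specified by partitioning the $n$ edges into components and choosing a connected partition for each component. The integral $I(\pi)$ factorizes over these components. So all moments of $X$ are finite, and comparison with (9) shows that $\kappa_n$ is the sum of $I(\pi)$ over connected $\pi\in\Pi_{2n}$. By (14), and by (10) with $z=\theta$,

$$0\le\kappa_n\le T\sum_{\pi\in\Pi_{2n}}\prod_{A\in\pi}w_{|A|}\le T\,(2n)!\,\theta^{-2n}e^{2\Lambda_{\max}}.$$

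Since $(2n)!\le4^n(n!)^2$, this proves (13).

*Step 3: the central moments.* Take $z\equiv\sqrt{m/T}/(2D)$. The condition $m\le T^{1/3}$ gives $mDz\le1/2$. Since $n!\le2m^{n-2}$ for $2\le n\le m$, (13) yields

$$\sum_{n=2}^m\frac{\kappa_nz^n}{n!}\le T\sum_{n=2}^mn!\,(Dz)^n\le2T(Dz)^2\sum_{i\ge0}2^{-i}=m.$$

Applying (9) to $X-\mathbb EX$, and then (10), we obtain

$$\mathbb E(X-\mathbb EX)^m\le m!\,z^{-m}e^m\le(em/z)^m=\big(2eD\sqrt{mT}\big)^m.$$

This proves the lemma with $L=2eD$. □

### A.4. The Constant in Remark 1

This section is not needed for Theorem 1. Equation (20) of Chen, Witten and Shojaie (2017) states the sum bound of Lemma 1 with $(1-\gamma_\Omega)^{-2}$ in place of $4(1-\gamma_\Omega)^{-4}$. Its derivation applies the Wiener–Hopf equation at all lags, although that equation is available only at positive lags. The resulting constant $C/c_2^2$ in part (b) can nevertheless be recovered as follows.

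Fix $n$ with $6\gamma_\Omega^n\le1-\gamma_\Omega$. Define $S_n$ as $S$ in (8), with $R$ replaced by $\sum_{i<n}\Omega^i$. Then

$$\|S-S_n\|_F\le3\gamma_\Omega^n(1-\gamma_\Omega)^{-2}\|\bar\omega\|_F\le\tfrac12(1-\gamma_\Omega)^{-1}\|\bar\omega\|_F.$$

The degree bound at the start of Section 3.3 applies to the columns of $\Omega$ as well as its rows. Hence $S_n$ has at most $c_5\operatorname{card}(\mathcal E)$ non-zero entries, for a constant $c_5$. By (6) and (8), every screened pair outside the support of $S_n$ satisfies $\Lambda_{\max}(S-S_n)_{j,k}>\zeta/2$. Therefore, on $\mathcal M$,

$$\operatorname{card}\big(\widehat{\mathcal E}(\zeta)\big)\le c_5\operatorname{card}(\mathcal E)+\frac{C}{4c_2^2}\operatorname{card}(\mathcal E)\,s^{-1}T^{1/3}\gamma_\Omega(1-\gamma_\Omega)^{-2}\Lambda_{\max}^2.$$

For large $T$, the first term is smaller than the second. After enlarging $c_3$, part (b) thus holds with implied constant $C/c_2^2$.
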